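\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{infprob}[theorem]{Informal Problem}
\newcommand{\bpi}{\overline{\pi}}

\title{Private Weighted Sampling via Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private weighted sample is a list of sampled keys with sanitized frequencies. Cohen, Geri, Sarl\'os, and Stemmer constructed a differentially private sanitizer that reports every key with the largest possible probability and maximally separates the outputs for consecutive frequencies. We give a short proof of their theorem, for all sampling probabilities and privacy parameters. Once the reporting probabilities are fixed, a single concave function expresses all privacy constraints between two consecutive frequencies. The sanitizer applies this function to tail probabilities. Maximum separation then holds by construction, and privacy takes one use of concavity. The same argument covers both the discrete and the continuous sanitizer.
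\end{abstract}

\section{Introduction}

A {\em weighted sample} keeps each key of a dataset with a probability that grows with the key's frequency. To publish such a sample under {\em differential privacy} (DP)~\cite{DMNS}, one must drop some sampled keys and randomize the frequencies of the others. Cohen, Geri, Sarl\'os, and Stemmer~\cite{CGSS} showed how to do this optimally, by a method they call {\em private weighted sampling} (PWS). We give a simpler proof of their main theorem~\cite[Theorem~5.1]{CGSS}.

In their setting, a key of frequency $i$ is sampled with probability $q_i$. Sampling followed by sanitization turns its frequency into a random value in $[0,\infty)$, where $0$ means that the key is omitted. We call the distribution of this value {\em row $i$}.

\begin{infprob}
Given non-decreasing $(q_i)$, choose rows that satisfy the privacy constraints so that:
\begin{enumerate}
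\item Row $i$ puts as much mass as possible, up to $q_i$, on positive values.
\item Row $i$ lies as far to the right of row $i-1$ as possible.
\end{enumerate}
\end{infprob}

The solution in~\cite{CGSS} builds each row in two passes: it sets lower bounds from the left and then distributes the remaining mass from the right. The analysis tracks two breakpoints per row and treats the two directions of the privacy inequality separately. It reduces arbitrary events to prefixes and suffixes by cases, once for discrete outputs and again for densities.

A tempting shortcut is to give each tail the largest probability that would be allowed without sampling, and cap it at $q_i$. The result is not private, because the cap can leave too little mass on small positive values (Appendix~\ref{app:ordinal}). We show that a different concave transformation of the tails does work, and that it produces exactly PWS.

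\subsection{Our Contributions}

\paragraph{One form for all constraints.}
An event either contains the outcome ``omitted'' or does not. Writing the privacy constraint for both kinds of events shows that consecutive rows $P,Q$ with optimal reporting are private exactly when $Q(A)\le\Phi_i(P(A))$ for all sets $A$ of positive values. Here $\Phi_i$ is an explicit concave function.

\paragraph{A proof without breakpoints.}
We define $Q$ by requiring equality whenever $A$ is a tail. This gives maximum separation at once, and concavity extends the inequality from tails to all sets. The proof (Appendix~\ref{app:main}) does not even use that $\Phi_i$ is piecewise linear. The passes and breakpoints appear only in the check that our rows are those of~\cite{CGSS}. No result of~\cite{CGSS} is assumed.

\paragraph{Ordinal statistics.}
Composing the functions $\Phi_i$ gives maximum separation for every pair of frequencies. A single coupling then gives optimality for all the ordinal statistics considered in~\cite[Corollary~6.1]{CGSS}, among schemes with optimal reporting.

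\paragraph{Two corrections.}
The pseudocode of~\cite[Algorithm~5]{CGSS} omits a factor $e^\varepsilon$ that is present in its analysis. We use the analyzed version, and show that the printed one is not private (Appendix~\ref{app:same}). Also, the main theorem of~\cite{CGSS} is stated subject to optimal reporting, but its ordinal consequences are stated without that condition. We show that they need it (Appendix~\ref{app:ordinal}).

\section{Related Work}

The description of $(\varepsilon,\delta)$-DP by a curve comes from Wasserman and Zhou~\cite{WZ} and Kairouz, Oh, and Viswanath~\cite{KOV}. Dong, Roth, and Su~\cite{DRS} treat general curves and compose them to obtain group privacy.

The idea of applying such a curve to cumulative probabilities is also known. Awan and Vadhan~\cite{AV}, extending work of Awan and Slavkovi\'c~\cite{AS}, define canonical additive noise by a recursion of this kind. Awan and Ramasethu~\cite{AR} obtain discrete noise by rounding it. Closest to our argument is a lemma of Gu et al.~\cite[Lemma~1]{Gu}, who transform prefix sums in order to find a dominant private neighbor of a finite distribution. They verify privacy through a pure-DP step, with three cases around a crossing index, and a total variation step. These works have no sampling constraint. We know of no proof for the sampled setting other than the original one.

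The concavity step is the classical proof that the greedy vector of a submodular function is feasible, due to Edmonds~\cite{Edm} and Shapley~\cite{Sha}. Our contribution is the function $\Phi_i$, which absorbs the sampling constraint and lets that argument apply.

For keys alone and without sampling, the optimal reporting probabilities were found independently of~\cite{CGSS} by Desfontaines et al.~\cite{DVGM}. Harrison and Manurangsi~\cite{HM} extend that result to approximate R\'enyi privacy.

\section{Preliminaries}

Fix $\varepsilon\ge0$ and $\delta\in[0,1]$, and put $\lambda:=e^\varepsilon$. We write $[a]_+:=\max\{a,0\}$ and abbreviate $P((y,z])$ to $P(y,z]$. All sets of outputs are Borel.

\subsection{Private Weighted Samples}

A dataset gives each key $x$ an integer frequency $w_x\ge0$. Keys are sampled independently with probabilities $q_{w_x}$, where $0=q_0\le q_1\le\cdots\le1$. A {\em scheme} is a sequence of rows $(P_i)_{i\ge0}$, that is, distributions on $[0,\infty)$. Each key independently draws a value from $P_{w_x}$ and is reported with that value if it is positive.

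Row $i$ is {\em realizable} if $P_i(0,\infty)\le q_i$. A scheme with realizable rows can be run on the sample alone: a sampled key of frequency $i$ receives a value in $A\subseteq(0,\infty)$ with probability $P_i(A)/q_i$.

\subsection{Differential Privacy}

Call distributions $P,Q$ {\em close} if $Q(E)\le\lambda P(E)+\delta$ and $P(E)\le\lambda Q(E)+\delta$ for all events $E$. A scheme is $(\varepsilon,\delta)$-DP if changing one frequency by $1$ always yields close output distributions. This holds exactly when consecutive rows are close. For necessity, take events about the changed key. For sufficiency, condition on the values of the other keys, whose distribution is unchanged.

Writing the second inequality for the complement of $E$, we see that $P,Q$ are close if and only if
\begin{equation}\label{eq:h}
Q(E)\le h(P(E))\ \text{ for all }E,
\qquad h(s):=\min\{1,\ \lambda s+\delta,\ 1-\lambda^{-1}(1-s-\delta)\}.
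\end{equation}
On $[0,1]$, the function $h$ is continuous, concave, and non-decreasing, and $s\le h(s)\le1$.

\section{Sanitized Keys}

The reporting probabilities of PWS are
\[
\pi_0:=0,\qquad \pi_i:=\min\{q_i,\ h(\pi_{i-1})\},
\]
and we write $\bpi_i:=1-\pi_i$. The following lemma is proved in Appendix~\ref{app:keys}.

\begin{lemma}\label{lem:keys}
The sequence $(\pi_i)$ is non-decreasing. A realizable private scheme reports a key of frequency $i$ with probability at most $\pi_i$.
\end{lemma}

\section{Sanitized Keys and Frequencies}

Consider rows $P,Q$ with $P\{0\}=\bpi_{i-1}$ and $Q\{0\}=\bpi_i$. Every event has the form $A$ or $A\cup\{0\}$ with $A\subseteq(0,\infty)$. Substituting these two forms in~\eqref{eq:h} gives
\begin{equation}\label{eq:key}
P,Q\text{ are close}\quad\Longleftrightarrow\quad Q(A)\le\Phi_i(P(A))\ \text{ for all }A\subseteq(0,\infty),
\end{equation}
where
\begin{equation}\label{eq:phi}
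\Phi_i(s):=\min\{h(s),\ h(s+\bpi_{i-1})-\bpi_i\},\qquad 0\le s\le\pi_{i-1}.
\end{equation}
The forward implication needs only $Q\{0\}\ge\bpi_i$. Like $h$, the function $\Phi_i$ is continuous, concave, and non-decreasing. Since $h(s)\ge s$, $\bpi_{i-1}\ge\bpi_i$, and $h(1)=1$, it also satisfies
\begin{equation}\label{eq:ends}
\Phi_i(s)\ge s,\qquad \Phi_i(\pi_{i-1})=\min\{h(\pi_{i-1}),\pi_i\}=\pi_i.
\end{equation}

Algorithm~\ref{alg:tails} specifies rows $P_i$ through their tails $G_i(z)=P_i(z,\infty)$. It makes the bound in~\eqref{eq:key} tight at every threshold up to $i-1$, and spreads the mass above $i-1$ uniformly over $(i-1,i]$.

\begin{algorithm}[ht]
\caption{Compute the tails $(G_i)$ of the sanitized frequencies}\label{alg:tails}
\DontPrintSemicolon
\KwIn{$(\varepsilon,\delta)$ and $(q_i)$, which determine $(\pi_i)$ and $(\Phi_i)$}
$G_0\gets0$\;
\For{$i=1,2,\ldots$}{
$G_i(z)\gets\Phi_i(G_{i-1}(z))$ \quad for $0\le z\le i-1$\;
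$G_i(z)\gets\Phi_i(0)\,[i-z]_+$ \quad for $z>i-1$\;
}
\end{algorithm}

For discrete outputs and frequencies up to $m$, round each value up to a grid $0=z_0<\cdots<z_t=m$ that contains $1,\ldots,m$. A key of frequency $i$ then receives token $j\ge1$ with probability $\pi_{i,j}:=G_i(z_{j-1})-G_i(z_j)$. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:tails} defines a scheme $(P_i)$ with the following properties.
\begin{enumerate}
\item Optimal reporting: $P_i(0,\infty)=\pi_i$ for all $i$. In particular, the scheme is realizable.
\item The scheme is $(\varepsilon,\delta)$-DP.
\item Maximum separation: let $Q$ be any realizable choice of row $i$ that is close to $P_{i-1}$. For all $z\in[0,i-1]$,
\[
Q(z,\infty)\le P_i(z,\infty).
\]
If $Q(0,\infty)=\pi_i$, then also $Q(0,z]\ge P_i(0,z]$.
\end{enumerate}
The same holds for the rounded rows on any such grid, with $z$ restricted to grid points.
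\end{theorem}

These rows are the original ones, as we check in Appendix~\ref{app:same}.

\begin{lemma}\label{lem:same}
Algorithm~5 of~\cite{CGSS} computes the rows $P_i$. Its discretization is their rounding to a grid with $t\le3m$. Algorithm~4 of~\cite{CGSS} computes their rounding to the integers.
\end{lemma}

Together, the two statements give Theorem~5.1 of~\cite{CGSS}, in its discrete and continuous forms. The original asks for minimal prefix sums below some index $c_i$ and maximal suffix sums above it. Property~3 gives both at every threshold. As in~\cite[Theorem~C.2]{CGSS}, thresholds range up to $i-1$. Row $i-1$ has no mass beyond that point, and $(i-1,i]$ is a single token when row $i$ is formed.

The proof of Theorem~\ref{thm:main} uses only the properties of $h$ listed after~\eqref{eq:h}. It therefore applies unchanged when closeness of consecutive rows is defined by any other curve with these properties, such as $h=1-f$ for a trade-off function $f$ in the sense of~\cite{DRS}.

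\section{Estimation of Ordinal Statistics}

Separation extends from consecutive frequencies to all pairs. Proofs for this section are in Appendix~\ref{app:ordinal}.

\begin{theorem}\label{thm:pairs}
Let $k<i$ and $\Psi:=\Phi_i\circ\cdots\circ\Phi_{k+1}$. Every private scheme $(Q_j)$ with reporting probabilities $(\pi_j)$ satisfies
\[
Q_i(A)\le\Psi(Q_k(A))\quad\text{for all }A\subseteq(0,\infty).
\]
PWS attains this bound at every level: $G_i(z)=\Psi(G_k(z))$ for all $z\in[0,k]$.
\end{theorem}

Now rank the keys by decreasing sanitized value, with omitted keys last in random order. Two keys of different frequencies are {\em concordant} if the more frequent one is ranked first. Following~\cite{CGSS}, we compare with schemes that have no atoms other than $0$. This includes integer tokens with random tie-breaking: spread token $j$ uniformly over $(j-1,j]$.

\begin{corollary}\label{cor:ordinal}
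On any dataset, PWS can be coupled with any such private scheme with reporting probabilities $(\pi_i)$ so that, almost surely, every pair that is concordant under that scheme is concordant under PWS. Among these schemes, PWS therefore maximizes the expected Kendall-$\tau$ correlation, and the probability that any given collection of pairs is concordant.
\end{corollary}

\section*{Conclusion}

With the reporting probabilities fixed, the privacy constraints on a row say that it is bounded by a concave function of the previous row. PWS is the greedy solution of these constraints. This one fact accounts for its privacy, its maximum separation, and the relation between its discrete and continuous versions.

\appendix

\section{Proofs: Sanitized Keys}\label{app:keys}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
We have $q_i\ge q_{i-1}\ge\pi_{i-1}$ and $h(\pi_{i-1})\ge\pi_{i-1}$, so $\pi_i\ge\pi_{i-1}$. By~\eqref{eq:h}, the reporting probabilities $r_i$ of a realizable private scheme satisfy $r_0=0$ and $r_i\le\min\{q_i,h(r_{i-1})\}$. Since $h$ is non-decreasing, induction gives $r_i\le\pi_i$.
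\end{proof}

\section{Proofs: Sanitized Keys and Frequencies}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Reporting.} By induction and~\eqref{eq:ends}, $G_i$ is continuous and non-increasing, with $G_i(0)=\Phi_i(\pi_{i-1})=\pi_i$ and $G_i(z)=0$ for $z\ge i$. So it is the tail of a row $P_i$ with $P_i(0,\infty)=\pi_i\le q_i$.

\medskip\noindent
{\em Privacy.} Write $P=P_{i-1}$. By~\eqref{eq:key}, we must show that
\begin{equation}\label{eq:goal}
P_i(A)\le\Phi_i(P(A))\quad\text{for all }A\subseteq(0,\infty).
\end{equation}
Since $P(i-1,\infty)=0$, we may assume that $A$ contains $(i-1,\infty)$. For $A=(i-1,\infty)$, both sides equal $\Phi_i(0)$. Now add intervals from right to left. When $(y,z]\subseteq(0,i-1]$ is added to a set $A\subseteq(z,\infty)$, put $p=P(y,z]$. The left side of~\eqref{eq:goal} grows by
\[
G_i(y)-G_i(z)=\Phi_i\big(P(z,\infty)+p\big)-\Phi_i\big(P(z,\infty)\big)\ \le\ \Phi_i\big(P(A)+p\big)-\Phi_i\big(P(A)\big),
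\]
because $\Phi_i$ is concave and $P(A)\le P(z,\infty)$. The last expression is the growth of the right side. Thus~\eqref{eq:goal} holds for finite unions of such intervals. Both sides are continuous under monotone limits of sets, so it holds for all Borel sets by the monotone class theorem.

\medskip\noindent
{\em Separation.} We have $Q(0,\infty)\le\min\{q_i,h(\pi_{i-1})\}=\pi_i$, so the forward implication of~\eqref{eq:key} applies. With $A=(z,\infty)$ it gives
\[
Q(z,\infty)\le\Phi_i(G_{i-1}(z))=G_i(z).
\]
Subtracting both sides from $\pi_i$ gives the claim about $(0,z]$.

\medskip\noindent
Finally, rounding preserves closeness and leaves the tails at grid points unchanged. These tails are all that the reporting and separation claims use.
\end{proof}

\section{Agreement with the Original Sanitizers}\label{app:same}

We first restate Algorithm~5 of~\cite{CGSS}. Fix $i$, let $f_{i-1}$ be the density of row $i-1$ on positive values, and put $d=\min\{\pi_i,\delta\}$ and $\gamma=[\bpi_{i-1}-\lambda\bpi_i]_+$. The algorithm forms a density $f_L$ on $(0,i-1]$, equal to $0$ up to a point $b_i$ and to $\lambda^{-1}f_{i-1}$ after it, such that
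\begin{equation}\label{eq:lower}
\int_0^z f_L=\lambda^{-1}\Big[\gamma+\int_0^z f_{i-1}-\delta\Big]_+ .
\end{equation}
Row $i$ has mass $\bpi_i$ at $0$. Its density is $f_L$ on $(0,c_i]$, $\lambda f_{i-1}$ on $(c_i,i-1]$, and $d$ on $(i-1,i]$. Here $c_i\in[0,i-1]$ is any point that makes the total mass $1$.

\begin{proof}[Proof of Lemma~\ref{lem:same}]
Expand~\eqref{eq:phi} and drop the redundant terms $1$ and $\lambda(s+\bpi_{i-1})+\delta-\bpi_i$. This gives
\[
\Phi_i(s)=\min\{\lambda s+\delta,\ v(s)\}=\min\{u(s),v(s)\},
\]
where $u(s):=\lambda s+d$ and
\begin{align*}
v(s)&:=\min\{\pi_i,\ \pi_i-\lambda^{-1}(\pi_{i-1}-s-\delta),\ 1-\lambda^{-1}(1-s-\delta)\}\\
&\phantom{:}=\pi_i-\lambda^{-1}[\gamma+\pi_{i-1}-s-\delta]_+ .
\end{align*}
Assume inductively that row $i-1$ is $P_{i-1}$, and put $s=G_{i-1}(z)$. The new row has tail $v(s)$ for $z\le c_i$ and tail $u(s)$ for $c_i\le z\le i-1$. The condition on $c_i$ says that these agree at $z=c_i$. Since $u-v$ is non-decreasing, the tail is $\min\{u(s),v(s)\}=G_i(z)$ throughout. The tails also agree above $i-1$, where both fall linearly to $0$ at $i$.

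The points $b_i$ and $c_i$ exist. By~\eqref{eq:ends}, $u(\pi_{i-1})\ge\pi_i=v(\pi_{i-1})$. The equality gives $\gamma\le\delta$, which is what~\eqref{eq:lower} requires. Also $v(0)\ge\min\{\pi_i,(1-\lambda^{-1})\pi_i+\lambda^{-1}\delta\}\ge u(0)$, so $u$ and $v$ meet. Each row adds only the breakpoints $b_i,c_i,i$, and the discretization uses these points as its grid. Hence $t\le3m$.

Algorithm~4 of~\cite{CGSS} starts with $\pi_{i,i}=0$ and with entries $\pi_{i,1},\ldots,\pi_{i,i-1}$ whose prefix sums are~\eqref{eq:lower} at the integers. It then visits $j=i,\ldots,1$. With $s=G_{i-1}(j-1)$, it raises entry $j$ until the suffix sum from $j$ reaches $\lambda s+\delta$ or the reported mass reaches $\pi_i$. The latter happens when that suffix sum is $v(s)$. Neither limit is exceeded on arrival at $j$, since entry $j$ starts at no more than $\lambda\pi_{i-1,j}$. So the suffix sum ends at $\min\{\lambda s+\delta,v(s)\}=G_i(j-1)$.
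\end{proof}

\paragraph{The missing factor.}
Equation~\eqref{eq:lower} is the bound derived in the proof of~\cite[Theorem~C.2]{CGSS}, and it is the one Algorithm~4 uses. The pseudocode of Algorithm~5 locates $b_i$ with $\gamma/\lambda$ in place of $\gamma$. To see that this must be a misprint, take $\lambda=2$, $\delta=1/2$, and no sampling. Then $\pi_1=1/2$ and $\pi_2=1$, and the printed rule gives $b_2=c_2=1/2$. The event $[0,1/2]$ has probability $0$ in row~$2$ and probability $3/4>\delta$ in row~$1$, which violates privacy.

\section{Proofs: Ordinal Statistics}\label{app:ordinal}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Apply~\eqref{eq:key} to the rows $k+1,\ldots,i$ in turn, using that each $\Phi_j$ is non-decreasing. For PWS and $A=(z,\infty)$ with $z\le k$, every step is an equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ordinal}]
Let $(Q_i)$ be the other scheme, and draw independent uniform $U_x\in(0,1)$. If $U_x\ge\pi_{w_x}$, both schemes omit $x$, and they order the omitted keys identically. Otherwise, PWS reports $Y_x$ and the other scheme reports $Y'_x$, the smallest solutions of
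\[
G_{w_x}(Y_x)=U_x=Q_{w_x}(Y'_x,\infty).
\]
This is inverse transform sampling, so both outputs have the right distribution. A pair that includes an omitted key is ranked in the same way by both schemes. Suppose that $x,y$ are reported, $w_x=i>k=w_y$, and $Y'_x\ge Y'_y$. Theorem~\ref{thm:pairs} gives
\[
G_i(Y_x)=U_x\le Q_i(Y'_y,\infty)\le\Psi(U_y)=G_i(Y_y).
\]
By independence, $U_x\ne\Psi(U_y)$ almost surely. Then $G_i(Y_x)<G_i(Y_y)$, and so $Y_x>Y_y$.
\end{proof}

\paragraph{The condition on reporting is needed.}
Take $\lambda=2$, $\delta=0.1$, and $q_i=0.3$ for $i\ge1$. Then $\pi_1=0.1$ and $\pi_2=\pi_3=0.3$. The delayed scheme $Q_0=P_0$, $Q_i=P_{i-1}$ is private and realizable, and it separates frequencies $2$ and $3$ better than PWS does. At a threshold where row $2$ has tail $0.09$, row $3$ has tail $\Phi_2(0.09)=0.28$ in the delayed scheme and $\Phi_3(0.09)=0.245$ in PWS.

The delayed scheme also ranks two keys with these frequencies better. Given that the less frequent key is omitted, the pair is concordant with probability $0.3+0.7/2=0.65$ in both schemes. The overall probability is therefore at least $0.9\cdot0.65=0.585$ in the delayed scheme, and at most $0.7\cdot0.65+0.3^2=0.545$ in PWS. So Theorem~D.1 and Corollary~6.1 of~\cite{CGSS} do not hold over all private schemes.

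\paragraph{Capping is not enough.}
The same parameters rule out the shortcut mentioned in the introduction. Suppose that row $3$ had tail $\min\{q_3,h(G_2(z))\}$. Since $h(0.1)=0.3$, it would give no mass to $\{z>0: G_2(z)\ge0.1\}$. Row $2$ gives this set mass $0.2>\delta$.

\end{document}
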